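# The Uniqueness Threshold for Dynamic District Heating Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transport equations of a tree-shaped district heating network in which the heat demands determine the flow. After discretization in space, these equations are known to have a unique local solution for every bounded measurable control. We determine how much of this survives without discretization. If all consumers are located at leaves, uniqueness persists. If some consumer draws water at an interior node, the critical Hölder exponent is $1/2$. Uniqueness then holds for $1/2$-Hölder data and for data of finite $2$-variation. It fails, arbitrarily close to a generic stationary state, for a control that is Hölder continuous with every exponent below $1/2$. For a class of logarithmic corrections of the critical modulus we obtain an exact integral criterion. Finally, we construct a continuous control for which the upwind method of lines has no limit. This example has three consumers, two of which are attached directly or through pipes of one cell.

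## 1 Introduction

In a district heating network, temperatures and flows influence each other. The flow transports the temperature, and a household that receives colder water draws more of it to meet its demand. Before such a network is simulated or optimized, one should know whether the heat input determines its evolution.

Jäkle, Reichle and Volkwein [10] answer this question for trees after an upwind discretization in space. They obtain a system of differential-algebraic equations (DAE) and prove that it has a unique local solution for every bounded measurable control. Their control-to-state operator rests on this fact. The Lipschitz constants involved grow like the inverse mesh size, so the argument does not tell us whether uniqueness is a property of the network or of the mesh.

In [1], well-posedness of a related undiscretized model is proved by a contraction argument in a setting of bounded variation. The model in [11] allows consumers at arbitrary supply nodes, whereas in [10] each consumer is located at the end of its own pipe. This difference turns out to be decisive. The volume $x(t)$ that has arrived at the node of a consumer solves

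$$\dot x=\frac{Q(t)}{e^{-\kappa t}\varphi(x)-c}+w(t).\tag{1.1}$$

Here $\varphi$ describes the temperature of the incoming water, $Q$ is the demand, and $w$ is the flow that continues downstream. The right-hand side is positive. Such transversality is known to give uniqueness under bounded directional variation [2], or under Lipschitz-type or nearly Lipschitz conditions in suitable directions [4, 12]. These criteria do not apply when $\varphi$ and $w$ are both merely Hölder continuous.

We call a consumer *in-line* if the supply line continues beyond its node. We consider the moduli $\omega(r)=\sqrt{rL(r)}$ of Assumption 2.3, where $L$ grows slowly as $r\to0$, and the condition

$$\int_0^{1/2}\frac{\mathrm dr}{\omega(r)^2\log(1/r)}=\infty.\tag{O}$$

Our results for tree networks are the following.

(i) Without in-line consumers, the local existence and uniqueness result of [10] extends to the undiscretized equations for bounded measurable data (Lemma 2.5 and Theorem 4.1).

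(ii) With an in-line consumer, uniqueness holds for all data with modulus $\omega$ if and only if (O) holds (Theorems 4.1 and 4.2). The positive part includes discontinuous data of finite $2$-variation. The counterexamples start from any stationary state with distinct travel times. They have constant demands and allow arbitrary heat losses.

(iii) For one network with three consumers and one fixed continuous control, the DAE solutions do not converge under mesh refinement (Theorem 5.2). Two of the consumers are in-line, or are attached through one-cell pipes so that each DAE has the form used in [10].

Several techniques are borrowed. The counting of scales in Theorem 3.2 follows Davie's borderline uniqueness proof for rough differential equations [5, Theorem 3.6 and Remark 5], where an iterated logarithm also appears. Davie's theorem requires $C^2$ vector fields. We combine his counting with a weighted distance in the spirit of [2] and a dyadic estimate of Young type [14]. Solving upstream from a prescribed nodal profile is an idea from [8], and the probabilistic reading of the upwind scheme is as in [6]. That approximations need not select a solution of a rough linear transport equation is shown in [3].

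Section 2 contains the model and the existence of solutions. Equation (1.1) is analyzed in Section 3, and the results are carried over to networks in Section 4. Section 5 treats the method of lines. Two auxiliary proofs are given in the appendix.

## 2 Existence of a solution to the state equations

The supply pipes $i\in I_f$ form a tree whose first pipe $1$ leaves the depot. We write $i^-$ for the predecessor of $i$, and $j\preceq i$ if $j$ lies on the path from the depot to $i$, including $j=i$. The consumers are located at the ends of the pipes $k\in\mathcal C\subset I_f$, and $\mathcal C$ contains all pipes without successor. Thus consumer $k$ is in-line if pipe $k$ has a successor. A *branch* consists of a supply pipe and all supply pipes downstream of it.

The return pipes $i\in I_b$ form a tree whose last pipe $N$ enters the depot. For each supply or return pipe, $\mathcal C_i\neq\emptyset$ denotes the set of consumers whose water passes through it.

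We normalize density and heat capacity to one and the ambient temperature to zero. Pipe $i$ has volume $V_i>0$, volume coordinate $z\in[0,V_i]$ and cooling rate $\kappa_i\ge0$. Its flow is $q_i$, and its inlet and outlet temperatures are $\iota_i=T_i(\cdot,0)$ and $\theta_i=T_i(\cdot,V_i)$. The consumers return their water at the temperature $c\ge0$. With the heating power $u$ as control, the equations of [10, Section 4] read

$$\partial_tT_i+q_i\,\partial_zT_i=-\kappa_iT_i,\qquad T_i(0,\cdot)=T_i^0,\tag{2.1a}$$

$$q_i=\sum_{k\in\mathcal C_i}w_k,\qquad w_k=\frac{Q_k}{\theta_k-c},\tag{2.1b}$$

$$\iota_1=\theta_N+\frac u{q_1},\qquad \iota_i=\theta_{i^-}\quad(i\in I_f\setminus\{1\}).\tag{2.1c}$$

For $i\in I_b$, the value $\iota_i$ is the flow-weighted mean temperature of the streams entering pipe $i$. We regard this condition as part of (2.1c). The pressures can be computed afterwards and are omitted.

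**Assumption 2.1.** The data $T_i^0$, $Q_k$ and $u$ are bounded and measurable. Moreover, $\inf Q_k>0$ and $\inf T_k^0>c$ for all $k\in\mathcal C$.

This assumption is in force throughout.

**Definition 2.2.** A *solution* on $[0,t_e]$ consists of bounded measurable functions with $\operatorname{ess\,inf}\theta_k>c$ for $k\in\mathcal C$ that satisfy (2.1b), (2.1c) almost everywhere and (2.1a) along characteristics. With $X_i(t)=\int_0^tq_i$, the last requirement means

$$T_i(t,z)=e^{-\kappa_it}\varphi_i(X_i(t)+V_i-z),\tag{2.2}$$

where $\varphi_i(x)=T_i^0(V_i-x)$ on $[0,V_i]$ and $\varphi_i(V_i+X_i(t))=e^{\kappa_it}\iota_i(t)$.

The functions $X_i$ are bi-Lipschitz and satisfy

$$\dot X_i=\sum_{k\in\mathcal C_i}\frac{Q_k(t)}{e^{-\kappa_kt}\varphi_k(X_k)-c}.\tag{2.3}$$

The solution up to time $s$ determines $\varphi_k$ on $[0,X_k(s)+V_k]$. For a short time after $s$, (2.3) is therefore an ordinary differential equation (ODE) with a given right-hand side.

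A *stationary state* is determined by constant flows $\bar w_k>0$ and an inlet temperature $\bar\iota_1$ for which $\bar\theta_k>c$ for all $k\in\mathcal C$. We mark all its quantities by a bar. Its *travel times* are $\tau_i=\sum_{j\preceq i}V_j/\bar q_j$. We call the state *generic* if the $\tau_k$, $k\in\mathcal C$, are pairwise distinct.

This holds for an open dense set of flows. Indeed, of two distinct consumers one, say $l$, is not downstream of the other, say $k$. The rational function $\tau_k-\tau_l$ then tends to infinity as the flows of the consumers in $\mathcal C_k$ tend to zero, so it does not vanish identically.

**Assumption 2.3.** The function $\omega(r)=\sqrt{rL(r)}$, $\omega(0)=0$, is nondecreasing. Here $L:(0,\infty)\to[1,\infty)$ is nonincreasing and satisfies $L(r^2)\le CL(r)$ for $r\le1/2$.

All moduli below satisfy this assumption. For $j\geq1$ put $m_j=L(2^{-j})$ and $a_j=\omega(2^{-j})$. Since $m_j$ is nondecreasing and $m_{2j}\le Cm_j$, we have

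$$\sum_{j>n}a_j\le Ca_n,\qquad\sum_{j\le n}2^ja_j\le C2^na_n,\qquad nm_n\le C\sum_{j\le n}m_j.\tag{2.4}$$

Condition (O) is equivalent to $\sum_j1/(jm_j)=\infty$. It holds for $\omega(r)=\sqrt r$. If $L(r)=(\log\log\frac1r)^\gamma$ for small $r$, with $\gamma>0$, it holds precisely for $\gamma\le1$.

**Definition 2.4.** A function $f$ on a compact interval belongs to $\mathcal V_\omega$ if there are a constant $C$ and a nondecreasing real function $M_f$ with

$$|f(t)-f(s)|\le C\,\omega\big(M_f(t)-M_f(s)\big)\qquad(s\le t).$$

If $M_f(t)=t$ is possible, we write $f\in C^\omega$.

Functions in $\mathcal V_\omega$ are bounded and have at most countably many discontinuities. Every function of finite $2$-variation belongs to $\mathcal V_\omega$: take for $M_f(t)$ the supremum of $\sum|f(t_{j+1})-f(t_j)|^2$ over all partitions up to $t$. Both classes are preserved by bi-Lipschitz changes of variable and by applying Lipschitz functions of several arguments. Concatenation preserves $\mathcal V_\omega$, and continuous concatenation preserves $C^\omega$.

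The following lemma is proved in Section A.

**Lemma 2.5.**

1) *There is a solution on some interval $[0,t_e]$ with $t_e>0$.*

2) *Let the initial values and demands be those of a stationary state, and let $t_f,\eta>0$. If $\|u-\bar u\|_\infty$ is small enough, every solution on an interval $[0,t_e]\subset[0,t_f]$ extends to $[0,t_f]$, and its temperatures differ from the stationary ones by at most $\eta$.*

3) *If the data are in $\mathcal V_\omega$, then for every solution $\varphi_i,\theta_i,w_k,q_i$ have representatives in $\mathcal V_\omega$. In the situation of 2) the same holds for $C^\omega$, provided $u\in C^\omega$ and $u(0)=\bar u$.*

*These assertions also hold for a branch, with its inlet temperature in the role of $u$.*

## 3 The equation for a single consumer

We write (1.1) in the form

$$\dot x=F(\varphi(x),b(t)),\qquad t\in[0,\sigma].\tag{3.1}$$

In this section $\varphi:\mathbb R\to\mathbb R$ and the vector-valued function $b$ belong to $\mathcal V_\omega$ on compact intervals. All pairs $(\varphi(x),b(t))$ lie in a compact box on which $F$ is smooth and $0<q_-\le F\le q_+$. Solutions are absolutely continuous and satisfy (3.1) almost everywhere. In our application

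$$F(\vartheta,b)=\frac Q{e\vartheta-c}+w,\qquad b=(w,e,Q).\tag{3.2}$$

Set $G=1/F$ and $H=\nabla_bG/G$. Given two solutions $x,y$, put

$$D=y-x,\qquad g(t)=H(\varphi(x(t)),b(t)),$$

and let $o(t)$ be the oscillation of $\varphi$ on the closed interval between $x(t)$ and $y(t)$.

For constant $b$ the travel time between two solutions is conserved, which gives the classical uniqueness for autonomous equations; cf. [7]. We use the travel time for a Lipschitz approximation $\beta$ of $b$.

**Lemma 3.1.** *Let $\beta$ be Lipschitz continuous with values in the $b$-factor of the box, and let*

$$\rho(t)=\int_{x(t)}^{y(t)}G(\varphi(z),\beta(t))\,\mathrm dz.$$

*Then $\rho$ has the sign of $D$, and $q_-|\rho|\le|D|\le q_+|\rho|$. Almost everywhere,*

$$\dot\rho=(g\cdot\dot\beta)\rho+R,\qquad|R|\le C\big(o^2+|b-\beta|^2+|D|^2|\dot\beta|^2\big),\tag{3.3}$$

*where $C$ depends only on $F$ and the box.*

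*Proof.* The first assertions are clear. The function $\rho$ is Lipschitz continuous. Since $x$ and $y$ increase strictly, $\varphi$ is continuous at $x(t)$ and $y(t)$ for almost all $t$. Hence

$$\dot\rho=\Big[G(\vartheta,\beta)F(\vartheta,b)\Big]_{\vartheta=\varphi(x)}^{\vartheta=\varphi(y)}+\dot\beta\cdot\int_x^y(GH)(\varphi(z),\beta)\,\mathrm dz.$$

The function in brackets is identically one if $\beta=b$. Its $\vartheta$-derivative is therefore $O(|b-\beta|)$, and the first term is $O(o\,|b-\beta|)$. In the integral we have $H(\varphi(z),\beta)=g+O(o+|b-\beta|)$. This gives (3.3). ∎

### 3.1 Uniqueness

**Theorem 3.2.** *If (O) holds, two solutions of (3.1) with the same initial value coincide.*

*Proof.* Suppose that $D(0)=0$ and $D\not\equiv0$. Let $K\ge2q_+/q_-$ be a power of two, to be fixed later, and put $\delta_j=K^{-j}$. For large $j$, let $t_j$ be the first time at which $|D|=\delta_j$, and set

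$$I_j=[t_{j+1},t_j],\qquad Z_j=\big[\min(x,y)(t_{j+1}),\ \max(x,y)(t_j)\big].$$

We have $|D|\le\delta_j$ on $I_j$ and $|I_j|\ge\delta_j/(2q_+)$. Since $q_-|I_{j-1}|\ge\delta_j$, the interval $Z_j$ lies to the left of $Z_{j-2}$, up to an endpoint. Writing $M(J)$ for the increment of $M$ over $J$, we conclude that

$$\mu_j:=|I_j|+M_b(I_j)+M_\varphi(Z_j)\quad\text{satisfies}\quad\sum_j\mu_j<\infty.\tag{3.4}$$

Fix $j$ and write $I,Z,\delta,\mu$. The constants below are independent of $j$ and $K$. Let $n\ge0$ be minimal with $2^{-n}|I|\le\delta$, so that $n\le C\log(1/\delta)$. For $0\le i\le n$, let $\mathcal D_i$ be the partition of $I$ into $2^i$ equal closed intervals. All these intervals have length at least $\delta/C$. Let $\beta_i$ be the piecewise linear interpolant of $b$ on $\mathcal D_i$. We apply Lemma 3.1 with $\beta=\beta_n$.

Assumption 2.3 gives $\omega(r)^2\le(r+\delta)L(\delta)$ for all $r\geq 0$. Hence, for each $i\le n$,

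$$\sum_{J\in\mathcal D_i}\big((\operatorname{osc}_Jb)^2+(\operatorname{osc}_Jg)^2\big)\le CL(\delta)\sum_{J\in\mathcal D_i}\big(|J|+M_b(J)+M_\varphi(x(J))\big)\le CL(\delta)\mu.\tag{3.5}$$

We first estimate $R$. A fixed point of $Z$ lies between $x(t)$ and $y(t)$ for a set of times $t\in I$ of measure at most $\delta/q_-$. Fubini's theorem gives

$$\int_I|M_\varphi(y)-M_\varphi(x)|\,\mathrm dt\le\frac{\delta}{q_-}M_\varphi(Z),$$

and thus $\int_Io^2\le C\delta L(\delta)\mu$. On each $J\in\mathcal D_n$ we have $|b-\beta|+\delta|\dot\beta|\le C\operatorname{osc}_Jb$ and $|J|\le\delta$. Together with (3.3) and (3.5) this yields

$$\int_I|R|\,\mathrm dt\le C\delta L(\delta)\mu.\tag{3.6}$$

Next we estimate the coefficient of $\rho$. The function $\gamma_i=\beta_{i+1}-\beta_i$ vanishes at the endpoints of each $J\in\mathcal D_i$, and its variation on $J$ is at most $C\operatorname{osc}_Jb$. Fix $t\in I$. On each $J\in\mathcal D_i$ contained in $[t_{j+1},t]$ replace $g$ by one of its values on $J$, and on the remaining piece replace it by $g(t)$. By (3.5),

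$$\Big|\int_{t_{j+1}}^tg\cdot\dot\gamma_i\,\mathrm ds-g(t)\cdot\gamma_i(t)\Big|\le C\sum_{J\in\mathcal D_i}\operatorname{osc}_Jg\ \operatorname{osc}_Jb\le CL(\delta)\mu.$$

We sum over $i<n$. The sum $\sum_i\gamma_i=\beta_n-\beta_0$ and the variation of $\beta_0$ are bounded, so

$$\Big|\int_{t_{j+1}}^tg\cdot\dot\beta\,\mathrm ds\Big|\le C+C\mu L(\delta)\log(1/\delta).\tag{3.7}$$

Suppose that $\mu L(\delta)\log(1/\delta)\le1$. Variation of constants in (3.3), with (3.6) and (3.7), gives

$$\delta=|D(t_j)|\le C_1\Big(\frac\delta K+\frac\delta{\log(1/\delta)}\Big).$$

For $K>2C_1$ and large $j$ this is false. Hence $\mu_j>1/(L(K^{-j})\,j\log K)$ for all large $j$. By (O) and the monotonicity of $L$, this contradicts (3.4). ∎

### 3.2 Non-uniqueness

The factor $\log(1/\delta)$ in (3.7) is attained when all scales contribute with the same sign. To arrange this we use the conjugate series

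$$S(t)=\sum_{j\ge1}a_j\sin(2^jt),\qquad W(t)=\sum_{j\ge1}a_j\big(\cos(2^jt)-1\big).$$

By (2.4) we have $\sum_ja_j\min(2^jr,2)\le C\omega(r)$. Thus $S$, $W$ and the partial sums $S_n$ of $S$ belong to $C^\omega$ with a common constant. They all vanish at $t=0$.

**Theorem 3.3.** *Suppose that (O) fails. Let $F$ be given by (3.2), let $\varphi\in C^\omega$, and let $b=(\bar w+S,e,Q)$ with $e$ Lipschitz continuous and constants $\bar w,Q>0$. Assume that $e\vartheta>c$ on the box and that $|S_n|\le\bar w$ on $[0,\sigma]$ for all $n$. Assume that (3.1) has a solution $x$ with*

$$1/\dot x(t)=1/\bar q-W(t)\tag{3.8}$$

*for a constant $\bar q>0$. Then:*

1) *There is $d>0$ such that every solution $y$ with $\pm(y(0)-x(0))>0$ satisfies $\pm(y-x)\ge d$ on $[\sigma/2,\sigma]$.*

2) *The end values $y(\sigma)$ of the solutions with $y(0)=x(0)$ cover $[x(\sigma)-d,x(\sigma)+d]$.*

*Proof.* Since $F>0$ whenever $w\ge0$, we may enlarge the box so that Lemma 3.1 applies to $\beta=(\bar w+S_n,e,Q)$ for all $n$. The first component of $g$ is $-1/\dot x=W-1/\bar q$.

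Expand $\big(\sum_ia_i\cos2^it\big)\dot S_n$ into cosines. The pair $(i,j)$ gives two terms with amplitude $2^{j-1}a_ia_j$ and frequencies $|2^i\pm2^j|$. Every nonzero frequency among these is at least $2^{j-1}$. The nonconstant terms therefore have a primitive bounded by $2(\sum_ja_j)^2$. The other terms of $g\cdot\dot\beta$ are a constant multiple of $\dot S_n$ and a bounded function. Consequently

$$g\cdot\dot\beta=\lambda_n+\dot P_n,\qquad\lambda_n=\frac12\sum_{j\le n}2^ja_j^2=\frac12\sum_{j\le n}m_j,\qquad|P_n|\le C.$$

By (2.4) we have $\lambda_n\ge nm_n/C$. Since (O) fails, $\sum_n1/\lambda_n<\infty$.

Put $\delta_n=2^{-n}$ and $r=e^{-P_n}\rho$. Then $A^{-1}|D|\le|r|\le A|D|$ with $A\ge1$ independent of $n$. Wherever $|D|\le\delta_n$, (3.3) and (2.4) give

$$|\dot r-\lambda_nr|\le Ca_n^2=C\delta_nm_n\le C\lambda_n\delta_n/n.$$

For $n\ge n_0$ it follows that $\dot r\ge\lambda_nr/2$ wherever $D\le\delta_n$ and $r\ge\delta_n/(4A)$. Hence

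$$D(s)\ge\frac{\delta_n}2\ \text{ and }\ D\le\delta_n\text{ on }[s,t]\quad\Longrightarrow\quad D(t)\ge\frac{\delta_n}{2A^2}\,e^{\lambda_n(t-s)/2}.\tag{3.9}$$

In particular, $D$ rises from $[\delta_n/2,\delta_n]$ to $\delta_n$ within the time $2\log(2A^2)/\lambda_n$. Enlarge $n_0$ so that these times, summed over $n\ge n_0$, are less than $\sigma/2$. If $D(0)>0$, then $D\geq\delta_{n_0}$ at some time before $\sigma/2$. If $D(t)<\delta_{n_0}$ at a later time, we apply (3.9) from the last preceding time at which $D=\delta_{n_0}$. This proves 1) with $d=\delta_{n_0}/(2A^2)$. For $D(0)<0$ we argue with $-D$ and $-r$.

For 2), we use the theorems of Peano and Kneser [9, Chapter II]: an initial value problem with a bounded continuous right-hand side has solutions, and their end values form a connected set. Let $y(0)$ tend to $x(0)$ from above and from below. The Arzelà–Ascoli theorem and 1) give solutions $y^\pm$ that start at $x(0)$ and satisfy $\pm(y^\pm(\sigma)-x(\sigma))\ge d$. Connectedness completes the proof. ∎

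## 4 Uniqueness and non-uniqueness in the network

**Theorem 4.1.** *Two solutions of (2.1) with the same data agree on their common time interval in each of the following cases:*

1) *there is no in-line consumer;*

2) *the data belong to $\mathcal V_\omega$ and (O) holds.*

*Proof.* Suppose that the solutions agree up to time $s$. For a short time after $s$ both solve (2.3) with the same functions $\varphi_k$. It suffices to show that the $X_k$, $k\in\mathcal C$, agree for a short time after $s$.

1) Here $\mathcal C_k=\{k\}$. The function $\Psi(t)=\int_0^tQ_k$ is bi-Lipschitz, and $E=\Psi\circ X_k^{-1}$ solves

$$E'(x)=e^{-\kappa_k\Psi^{-1}(E(x))}\varphi_k(x)-c.$$

The right-hand side is uniformly Lipschitz continuous in $E$. By Gronwall's lemma $E$ is unique, and hence so is $X_k$.

2) We proceed from the leaves towards the depot. Suppose that the flows of the consumers in $\mathcal C_k\setminus\{k\}$ agree, and let $w\ge0$ be their sum. Then $X_k$ solves (3.1), (3.2) with $b=(w,e^{-\kappa_kt},Q_k)$. By Lemma 2.5, $b$ and $\varphi_k$ are in $\mathcal V_\omega$.

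Both solutions satisfy $\theta_k\ge c+\eta$ for some $\eta>0$. We may therefore replace $\varphi_k$ by $\max\{\varphi_k,(c+\eta)e^{\kappa_ks}\}$. On a short time interval we then have $e\vartheta-c\ge\eta/2$ on a box containing the values of $(\varphi_k,b)$, and Theorem 3.2 applies. ∎

**Theorem 4.2.** *Suppose that (O) fails and that the network has an in-line consumer. Let the initial values and demands be those of a generic stationary state, and let $t_f>\max_{k\in\mathcal C}\tau_k$. For every $\varepsilon>0$ there is a control $u\in C^\omega$ with $\|u-\bar u\|_\infty\le\varepsilon$ for which (2.1) has a continuum of solutions on $[0,t_f]$. Their flows and outlet temperatures are in $C^\omega$, and all their temperatures are within $\varepsilon$ of the stationary ones.*

*Proof.* We use the following observation.

$(\ast)$ *If $\theta_i$ is stationary on $[0,\tau_i]$, then in every branch leaving pipe $i$ the flows are stationary up to the smallest travel time of its consumers.*

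Indeed, if these flows are stationary up to time $s$, then for every consumer $j$ of the branch

$$\varphi_j=\bar\varphi_j\quad\text{on }\big[0,\min\{\bar q_j\tau_j,\ \bar q_js+V_j\}\big].\tag{4.1}$$

If $s$ is smaller than all these $\tau_j$, then (2.3) is a smooth ODE for a short time after $s$, and the flows remain stationary.

Let $k$ be an in-line consumer. Let $l$ be the consumer in $\mathcal C_k\setminus\{k\}$ with the smallest travel time, and put $t_*=\tau_l$ and $\bar w=\bar q_k-\bar w_k$. We send two short pulses, the first of which reaches $l$ just as the second reaches $k$. Below, $\sigma>0$ is sufficiently small.

*Step 1: the temperature at consumer $k$.* For $0\le t\le\sigma$ put

$$\hat\theta(t_*+t)=c+\frac{\bar Q_l}{\bar w_l+S(t)},\qquad\hat X(t_*+t)=\bar q_l(t_*+t)+\int_0^tS.$$

The relation $\hat\varphi(\hat X(t))=e^{\kappa_lt}\hat\theta(t)$ defines a function $\hat\varphi\in C^\omega$ on an interval $[\bar q_lt_*,\bar q_l(t_*+\sigma')]$ with $\sigma'\le2\sigma$. The first pulse is

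$$\theta_k(\tau_k+s)=\bar\theta_k\cdot\frac{\hat\varphi}{\bar\varphi_l}\big(\bar q_l(t_*+s)\big),\qquad0\le s\le\sigma'.\tag{4.2}$$

The second pulse is defined by

$$\frac{\bar Q_k}{\theta_k(t_*+t)-c}+\bar w+S(t)=\frac1{1/\bar q_k-W(t)},\qquad0\le t\le\sigma.\tag{4.3}$$

Both pulses start at $\bar\theta_k$. After each of them we let $\theta_k$ return linearly to $\bar\theta_k$ in the time $\sigma$. Elsewhere on $[0,t_f+2\tau_k]$ we put $\theta_k=\bar\theta_k$. Then $\theta_k\in C^\omega$, and $\theta_k\to\bar\theta_k$ uniformly as $\sigma\to0$.

*Step 2: the downstream part.* By Lemma 2.5 we can choose a $C^\omega$ solution in every branch leaving pipe $k$. By $(\ast)$ its flows are stationary up to $t_*$. The water that leaves pipe $k$ at time $\tau_k+s$, $0\le s\le\sigma'$, thus enters pipe $l$ before $t_*$ and determines $\varphi_l(\bar q_l(t_*+s))$. Under stationary flows the ratio of its temperature to the stationary temperature is preserved. So (4.2) gives $\varphi_l=\hat\varphi$ on the domain of $\hat\varphi$.

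Every $j\in\mathcal C_k\setminus\{k,l\}$ has $\tau_j>t_*$, and hence $l\notin\mathcal C_j$. By (4.1), the equations (2.3) of these consumers form a closed smooth system after $t_*$, for a time that does not depend on $\sigma$. Their flows remain stationary during this time. Therefore

$$\dot X_l=\frac{\bar Q_l}{e^{-\kappa_lt}\hat\varphi(X_l)-c}+\bar q_l-\bar w_l$$

as long as $X_l$ is in the domain of $\hat\varphi$. The inverse function $t(x)$ satisfies an ODE that is Lipschitz continuous in $t$, so $X_l=\hat X$. We obtain

$$\sum_{j\in\mathcal C_k\setminus\{k\}}w_j(t_*+t)=\bar w+S(t),\qquad0\le t\le\sigma.\tag{4.4}$$

*Step 3: the control.* We move from $k$ to the depot. Suppose that $i\preceq k$ and that $\theta_i$ and the solutions in all branches leaving $i$ have been constructed on $[0,t_f+2\tau_i]$. Then (2.1b) determines $q_i$. Suppose also that $\theta_i$ and $q_i$ are stationary up to $\tau_i$. All this is true for $i=k$. Define

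$$\varphi_i(X_i(t))=e^{\kappa_it}\theta_i(t),\qquad\iota_i(t)=e^{-\kappa_it}\varphi_i(V_i+X_i(t)).$$

Since $\bar q_i\tau_i\ge V_i$, the function $\varphi_i$ is consistent with the initial value. For small $\sigma$ we have $q_i\ge\bar q_i/2$. Hence $\iota_i$ is defined on $[0,t_f+2\tau_i-2V_i/\bar q_i]$, and it is stationary up to $\tau_i-V_i/\bar q_i$.

If $i\ne1$, we put $\theta_{i^-}=\iota_i$ and choose solutions in the other branches leaving $i^-$. By $(\ast)$ our hypotheses then hold for $i^-$.

After finitely many steps, $\iota_1$ and all flows are known on $[0,t_f]$. The return temperatures follow from (2.2) and the mixing rule, and we set $u=q_1(\iota_1-\theta_N)$. Each step preserves membership in $C^\omega$ and uniform convergence to the stationary values as $\sigma\to0$. We have thus constructed a control $u\in C^\omega$ with $u(0)=\bar u$, arbitrarily close to $\bar u$, together with one solution.

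*Step 4: further solutions.* Restrict $\varphi_k$ to $[X_k(t_*),X_k(t_*)+V_k]$ and extend it by constants. The temperature $T_k(t_*,\cdot)$ exceeds $c$ by a margin independent of $\sigma$, so the box condition of Theorem 3.3 holds. By (4.3) and (4.4), that theorem applies to $x(t)=X_k(t_*+t)$. The equation for $X_k$ therefore has a continuum of solutions on $[t_*,t_*+\sigma]$ with the same initial value.

Given one of them, keep $X_j$ for all supply pipes $j\not\preceq k$. Their equations involve no pipe on the path to $k$. Solve the remaining equations of (2.3) by Peano's theorem. This gives a solution of (2.1) on $[0,t_*+\sigma]$ with the same control. Lemma 2.5 provides its extension to $[0,t_f]$, the temperature bound and the regularity. ∎

**Corollary 4.3.** *In a tree network with an in-line consumer, uniqueness holds for all data in $C^\omega$, or for all data in $\mathcal V_\omega$, if and only if (O) holds. In particular, it holds for all $\alpha$-Hölder data if and only if $\alpha\ge1/2$, and for all data of finite $p$-variation if and only if $p\le2$.*

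*Proof.* Combine Theorems 4.1 and 4.2. For the last assertions use $L=1$ in Theorem 4.1, and $L(r)=\log(1/r)$ for small $r$ in Theorem 4.2. ∎

**Remark 4.4.**

1) In the situation of Theorem 4.2, the control-to-state relation is multivalued on every set of box-constrained controls whose bounds strictly enclose $\bar u$. State bounds that are inactive at the stationary state do not remove this.

2) Almost every Brownian path has finite $\psi$-variation, where $\psi(r)=r^2/\log\log(1/r)$ for small $r$ [13]. It therefore lies in $\mathcal V_\omega$ for $L(r)=\log\log(1/r)$, and this modulus satisfies (O). So Theorem 4.1 applies path by path to data that are Lipschitz functions of Brownian motions. By Theorem 4.2, no higher power of the iterated logarithm is admissible. ◊

## 5 The method of lines

For every mesh the DAE has a unique solution, so one might hope that mesh refinement selects a solution of (2.1). We show that it need not.

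Consider three consecutive supply pipes with a consumer at the end of each, and let

$$(V_1,V_2,V_3)=(9,2,9),\qquad Q_k=1,\qquad\kappa_i=0,\qquad c=0.$$

The initial temperature is $1$ in the supply pipes and $0$ in the return pipes. The return temperature then remains $0$, so that $\iota_1=u/q_1$. The stationary values are $\bar q=(3,2,1)$ and $\bar u=3$.

For $h\in\{1,\frac12,\frac13,\dots\}$ the scheme of [10] replaces (2.1a) by

$$\dot T_{i,j}=-\frac{q_i}h(T_{i,j}-T_{i,j-1})\quad(1\le j\le V_i/h),\qquad T_{i,0}=\iota_i,\quad\theta_i=T_{i,V_i/h}.\tag{5.1}$$

Consumers 1 and 2 may be attached directly. Alternatively, each may be attached through its own pipe consisting of one cell of volume $h$, with initial temperature $1$. In the second case all consumers are at leaves, as in [10]. Everything below holds for both variants. Discrete quantities carry the superscript $h$.

Let $\mathscr U=\{u\in L^\infty(0,5):|u/3-1|\le1/20\}$. The next lemma is proved in Section B.

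**Lemma 5.1.** *There is $h_0>0$ with the following properties.*

1) *For $h\le h_0$ and $u\in\mathscr U$ the DAE has a unique solution on $[0,5]$. The outlet temperatures of the supply pipes lie in $[0.9,1.1]$.*

2) *For fixed $h\le h_0$, weak convergence of controls in $\mathscr U$ implies uniform convergence of $X_1^h$.*

3) *If $u\in\mathscr U$ is continuous and $u(0)=3$, every sequence $h\to0$ has a subsequence along which flows and outlet temperatures converge uniformly to those of a solution of (2.1).*

**Theorem 5.2.** *For this network and every $\varepsilon>0$ there are a continuous control $u\in\mathscr U$ with $\|u-3\|_\infty\le\varepsilon$ and a time $t_1<5$ such that*

$$\liminf_{h\to0}\int_0^{t_1}q_1^h\,\mathrm dt<\limsup_{h\to0}\int_0^{t_1}q_1^h\,\mathrm dt.$$

*In particular, the discrete flows do not converge even weakly.*

*Proof.* By a *limit solution* we mean a solution obtained from Lemma 5.1-3). Its flows are stationary up to time $3$, so $\varphi:=\varphi_1$ satisfies

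$$u(t)=3\varphi(9+3t),\qquad0\le t\le3.$$

Moreover, $X_1\le50/3<18$ and $\theta_3=1$ on $[0,5]$. We may thus specify a control by prescribing $\varphi$ on $[9,18]$ and setting $u=3$ for $t>3$.

*Step 1: a family of controls.* Fix a modulus that violates (O). Carry out Steps 1 and 2 of the proof of Theorem 4.2 with $k=1$ and $l=2$, postponing both pulses by $1/2$. Let $\varphi^0\in C^\omega$ be the resulting profile in pipe 1, and let $x(t)=X_1(4.5+t)$ be the corresponding solution.

The profile equals $1$ outside two intervals of length $O(\sigma)$. They start at $10.5$ and at $x_*=x(0)=13.5+O(\sigma)$. Theorem 3.3 applies to $x$ and to the equation

$$\dot y=1/\varphi^0(y)+2+S(t),\qquad0\le t\le\sigma.\tag{5.2}$$

We consider the profiles $\varphi=\varphi^0+\psi$, where $\psi$ is continuous, $\|\psi\|_\infty<\eta$, and $\psi$ vanishes outside the two intervals

$$\Omega_1=[9.5,10],\qquad\Omega_2=[11,11.5].$$

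We choose first $\sigma$ and then $\eta$ small. In particular, the corresponding controls lie in $\mathscr U$ and within $\varepsilon$ of $3$.

With stationary flows, $\Omega_1$, the first pulse and $\Omega_2$ pass consumer 1 before time $3.9$. The water from $\Omega_1$ passes consumer 2 between $4.1$ and $4.4$, and the first pulse arrives there at $4.5$. For small $\sigma$ and $\eta$ every limit solution has the same order of events. In particular, $q_2=2$ while $\Omega_1$, the first pulse and $\Omega_2$ pass consumer 1.

*Step 2: the offset between the pulses.* Let $t_a$ be the time at which $X_1=10.5$, and let $t_*$ be the time at which this water reaches consumer 2. Then $\int_{t_a}^{t_*}q_2=2$. Since $q_2=1/\theta_2+1$ and $q_1=1/\theta_1+q_2$, we get

$$X_1(t_*)=13.5+\int_{t_a}^{t_*}\Big(\frac1{\theta_1}-1\Big)\mathrm dt-\frac12\int_{t_a}^{t_*}\Big(\frac1{\theta_2}-1\Big)\mathrm dt.\tag{5.3}$$

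While $q_2=2$, a volume $\mathrm dz$ of temperature $\vartheta$ passes the first node in the time $\mathrm dt=\vartheta\,\mathrm dz/(1+2\vartheta)$. The volume $2\,\mathrm dt$ enters pipe 2 and later passes the second node in the time $2\vartheta\,\mathrm dt/(1+\vartheta)$. The joint contribution of $\Omega_1$ and $\Omega_2$ to (5.3) is therefore

$$\Delta(\psi)=\int_{\Omega_1}\Phi_1(1+\psi)\,\mathrm dz-\int_{\Omega_2}\Phi_2(1+\psi)\,\mathrm dz,$$

where

$$\Phi_1(\vartheta)=\frac{\vartheta(\vartheta-1)}{(1+\vartheta)(1+2\vartheta)},\qquad\Phi_2(\vartheta)=\frac{\vartheta-1}{1+2\vartheta}.$$

At $\vartheta=1$ we have $(\Phi_1',\Phi_1'')=(\frac16,-\frac1{18})$ and $(\Phi_2',\Phi_2'')=(\frac13,-\frac49)$. So both functions are strictly increasing and strictly concave on $[1-\eta,1+\eta]$.

The first pulse contributes $x_*-13.5$ to (5.3), independently of $\psi$. The second pulse contributes only if $X_1(t_*)>x_*$. Its contribution is then at most $\frac12(X_1(t_*)-x_*)$ in modulus, because $|1/\theta_1-1|\le q_1/2$. Consequently $X_1(t_*)-x_*$ has the sign of $\Delta(\psi)$.

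While the first pulse passes either node, the corresponding volume $X_i$ solves an autonomous equation with positive right-hand side. Up to a translation, this equation is independent of $\psi$. Hence $q_2(t_*+t)=2+S(t)$ on $[0,\sigma]$, and $y(t)=X_1(t_*+t)$ solves (5.2). Moreover, $t_*=4.5+O(\eta)$.

Put $t_1=4.5+3\sigma/4$ and $\xi=x(3\sigma/4)$. For small $\eta$, Theorem 3.3-1) shows that $\pm\Delta(\psi)>0$ implies $\pm(X_1(t_1)-\xi)\ge d/2$ for every limit solution. By Lemma 5.1-3),

$$\pm\Delta(\psi)>0\quad\Longrightarrow\quad\pm\big(X_1^h(t_1)-\xi\big)>d/4\quad\text{for all sufficiently small }h.\tag{5.4}$$

*Step 3: a category argument.* Let $Z$ be the set of admissible $\psi$ with $\Delta(\psi)=0$, endowed with the maximum norm. It contains $0$ and is an open subset of a complete metric space, so it is a Baire space. For $j\in\mathbb N$ define

$$O_j^\pm=\big\{\psi\in Z:\ \pm(X_1^h(t_1)-\xi)>d/4\ \text{ for some }h\le h_0/j\big\}.$$

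These sets are open by Lemma 5.1-2). It remains to show that they are dense, since every $\psi$ in their intersection gives a control as claimed.

Fix $\psi\in Z$, a continuous function $\chi\not\equiv0$ with $0\le\chi\le1$ and support in $\Omega_1$, and a number $\gamma>0$ with $\|\psi\|_\infty+2\gamma<\eta$. For $0\le\mu\le\gamma$ set

$$\psi_{\lambda,\mu}(z)=\psi(z)+\chi(z)(\mu+\gamma\sin\lambda z).$$

As $\lambda\to\infty$, the values $\Delta(\psi_{\lambda,\mu})$ converge, uniformly in $\mu$, to

$$\bar\Delta(\mu)=\frac1{2\pi}\int_0^{2\pi}\Delta\big(\psi+(\mu+\gamma\sin s)\chi\big)\,\mathrm ds.$$

Strict concavity of $\Phi_1$ gives $\bar\Delta(0)<0$, and monotonicity gives $\Delta(\psi_{\lambda,\gamma})\ge0$. For large $\lambda$ there is thus a $\mu_\lambda\in[0,\gamma]$ with $\psi_{\lambda,\mu_\lambda}\in Z$. Along a subsequence $\mu_\lambda\to\mu$, where $\bar\Delta(\mu)=0$ and hence $\mu>0$.

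The functions $\psi_{\lambda,\mu_\lambda}$ converge weakly to $\psi+\mu\chi$, and $\Delta(\psi+\mu\chi)>0$. By (5.4) there is an $h\le h_0/j$ such that $X_1^h(t_1)-\xi>d/4$ for the perturbation $\psi+\mu\chi$. Lemma 5.1-2) now yields $\psi_{\lambda,\mu_\lambda}\in O_j^+$ for large $\lambda$ in the subsequence. These functions are within $2\gamma$ of $\psi$, so $O_j^+$ is dense. The same argument with $\Omega_2$ and $-\Delta$ shows that $O_j^-$ is dense. ∎

**Remark 5.3.** If the control in Lemma 5.1-3) also belongs to $\mathcal V_\omega$ and (O) holds, then the whole family converges by Theorem 4.1. The control in Theorem 5.2 is therefore not $1/2$-Hölder continuous. We have shown only that it is continuous, and we do not know whether it can have every Hölder exponent below $1/2$. ◊

## A Proof of Lemma 2.5

1) By Assumption 2.1 there are $\tau>0$ and $0<q_-\le q_+$ with $q_+\tau\le\min_iV_i$ such that the right-hand sides of (2.3) lie in $[q_-,q_+]$ whenever $t\le\tau$ and $0\le X_k\le V_k$. The Lipschitz functions $X$ with $X(0)=0$ and $q_-\le\dot X_i\le q_+$ on $[0,\tau]$ form a convex set that is compact in the maximum norm. The integral operator associated with (2.3) maps this set into itself.

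On this set we have $\|f\circ X_k\|_{L^1}\le\|f\|_{L^1}/q_-$. Approximating $\varphi_k$ in $L^1$ by continuous functions, we see that $X\mapsto\varphi_k\circ X_k$ is continuous into $L^1$. So the operator is continuous, and Schauder's theorem gives a fixed point. The remaining quantities are defined by (2.1) and (2.2).

2) Let $\mathcal E(s)=\max_i\|T_i(s,\cdot)-\bar T_i\|_\infty$. As long as $\mathcal E(s)$ is below a fixed small number, part 1) applies at the initial time $s$ with fixed $\tau$ and $q_\pm$. The stationary profiles are Lipschitz continuous. For any solution and almost all $t\in[s,s+\tau]$, (2.2) and (2.1b) therefore give

$$|\theta(t)-\bar\theta|\le C\mathcal E(s)+C\int_s^t|q-\bar q|,\qquad|q(t)-\bar q|\le C|\theta(t)-\bar\theta|.$$

By Gronwall's lemma both differences are $O(\mathcal E(s))$. Then (2.1c) and (2.2) imply

$$\mathcal E(t)\le C\big(\mathcal E(s)+\|u-\bar u\|_\infty\big)\qquad(s\le t\le s+\tau).$$

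Since $\mathcal E(0)=0$, the bound and the extension follow after $\lceil t_f/\tau\rceil$ steps if $\|u-\bar u\|_\infty$ is small.

3) For a given solution choose $\tau>0$ with $\tau\|q_i\|_\infty\le V_i$ for all $i$. Suppose that each $\varphi_i$ is in $\mathcal V_\omega$ on $[0,X_i(s)+V_i]$, which is true for $s=0$. By the closure properties stated after Definition 2.4, the functions $\theta_i,w_k,q_i,\iota_i$ are in $\mathcal V_\omega$ on $[0,s+\tau]$. Hence $\varphi_i\in\mathcal V_\omega$ on $[0,X_i(s+\tau)+V_i]$, and we iterate. For $C^\omega$ we also need continuity of $\varphi_i$ at $V_i$. This follows from $\iota_i(0)=T_i^0(0)$.

For a branch the arguments are the same, without the depot equation. ∎

## B Proof of Lemma 5.1

After elimination of the algebraic variables, the DAE is an ODE whose right-hand side is smooth as long as the consumers' temperatures are positive. The control enters only through the additive term $u/h$ in the first cell. Local existence and uniqueness follow.

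Put $\varphi_i^h=1$ on $(-\infty,V_i]$ and $\varphi_i^h(V_i+X_i^h(t))=\iota_i^h(t)$. With $X_i^h$ as independent variable, (5.1) becomes $hT_{i,j}'=T_{i,j-1}-T_{i,j}$. Each cell thus convolves its input with an exponential density of mean $h$. It follows that

$$\theta_i^h(t)=\mathbb E\,\varphi_i^h\big(X_i^h(t)+V_i-\Gamma_i\big),\tag{B.1}$$

where $\Gamma_i\ge0$ has mean $V_i$ and variance $hV_i$. In particular, all other supply outlet temperatures are averages of $1$ and of earlier values of $\theta_1^h$.

1) Consider the maximal initial subinterval of $[0,5]$ on which the supply outlet temperatures lie in $[0.9,1.1]$. There the functions $\varphi_i^h$ and all cell temperatures are uniformly bounded, and $q_1^h\le10/3$.

As long as $X_1^h\le8$, (B.1) and Chebyshev's inequality give $\theta_1^h=1+O(h)$, and hence $q_1^h=3+O(h)$. Therefore $|\varphi_1^h-1|\le1/20+O(h)$ at all points $x\le17$ at which $\varphi_1^h$ is defined. Since $X_1^h\le50/3<17$, a second application of (B.1) gives $|\theta_1^h-1|\le1/20+O(h)$ on the whole subinterval. The same bound holds for the other supply outlets. For small $h$, uniformly in $u\in\mathscr U$, the subinterval is thus $[0,5]$.

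2) Weak convergence in $\mathscr U$ implies uniform convergence of $t\mapsto\int_0^tu$. Since the control enters additively, the claim follows from 1) and Gronwall's lemma.

3) The functions $X_i^h$ are uniformly bi-Lipschitz. We pass to a subsequence along which they converge uniformly to functions $X_i$. Suppose that flows and outlet temperatures converge uniformly on $[0,s]$, which is true for $s=0$. Since $u$ is continuous and $u(0)=3$, each $\varphi_i^h$ then converges uniformly on $(-\infty,X_i(s)+V_i-\frac12]$ to a uniformly continuous function $\varphi_i$.

For $t\le s+\frac14$ we have $X_i(t)\le X_i(s)+V_i-1$. By (B.1) and Chebyshev's inequality, $\theta_i^h\to\varphi_i\circ X_i$ uniformly on $[0,s+\frac14]$. A one-cell pipe averages $\theta_k^h$ with a delay of mean $O(h)$, so its outlet temperature has the same uniform limit. Hence the flows converge uniformly on $[0,s+\frac14]$ as well.

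After twenty steps we have convergence on $[0,5]$. The limits satisfy (2.1b), (2.1c) and (2.2). ∎
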